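# The Optimal Cost of Estimating Information Flow in Noisy Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldfeld et al. (2019) estimate the mutual information between the input of a noisy neural network and a bounded hidden layer of width $d$ with risk $O(c^d/\sqrt n)$, using $n$ inputs and about $n^2$ forward passes. We give an estimator that uses only $n$ passes and has risk $c_\star^d/\sqrt n$, up to a polynomial factor in $d$. We prove that no black-box estimator attains a smaller base on this budget, even if it allocates its passes adaptively. The base $c_\star$ is determined by a Rényi information of order $3/2$, and at noise level $\beta$ it satisfies $0\le c_\star^2-\frac{4}{3\sqrt{2\pi}\,\beta}\le\frac43$. More generally, we determine the minimax risk for every number of passes, up to a polynomial factor in $d$.

## 1. Introduction

The mutual information $I(X;T_\ell)$ between the input $X$ of a deep neural network (DNN) and its $\ell$th hidden layer $T_\ell$ is a common tool for studying learned representations. Goldfeld et al. (2019) made this quantity nondegenerate by adding Gaussian noise of variance $\beta^2$ to each neuron. They estimate it with the *sample propagation* (SP) estimator, which sends each of $n$ inputs through the network about $n$ times. For a layer with $d$ activations in $[-1,1]$, their Theorem 1 states that

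$$
\sup_{P_X}\mathbb E\big|I(X;T_\ell)-\hat I_{\mathsf{SP}}\big|\le\frac{8c^{d}+d\log(1+\beta^{-2})}{4\sqrt n}.\tag{1}
$$

Their bounded-support analysis gives the base $c=2\max\{1,1/\beta\}$, up to a factor $O(\sqrt d)$ in the bound. In terms of the number $N$ of forward passes, the rate in (1) is only $N^{-1/4}$.

Later work focused on the underlying problem of estimating one Gaussian-smoothed entropy. Goldfeld et al. (2020) proved bounds of the form $e^{O(d)}/\sqrt n$ and showed that exponentially many samples are necessary, without matching the exponents. Greenewald et al. (2023) reduced the exponent for approximately low-dimensional activations. These results do not say how many passes the estimation of $I(X;T_\ell)$ requires, or what the best base is.

We answer both questions. Section 3.1 constructs a multilevel estimator that uses $n$ inputs and $N$ passes. Section 3.2 bounds its risk and proves a converse for all adaptive black-box estimators. Once $n$ exceeds an explicit threshold, the minimax risk is

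$$
\frac1{\sqrt n}+\frac{\Gamma_d}{\sqrt N}
$$

up to a polynomial factor in $d$. Here $2\log\Gamma_d$ is the largest order-$3/2$ Rényi information across the Gaussian channel with inputs in $[-1,1]^d$. The exponential factor therefore belongs to the number of passes. Section 3.3 evaluates $c_\star=\lim_d\Gamma_d^{1/d}$ sharply at both small and large noise. It is below $\sqrt{2\max\{1,1/\beta\}}$ for every $\beta$. All proofs are in Appendix A.

The estimator uses multilevel Monte Carlo (Giles, 2008) with antithetic differences. The closest use of this idea is by Goda et al. (2020), who obtain the rate $N^{-1/2}$ for expected information gain when the likelihood can be evaluated. Their analysis relies on high moments of likelihood ratios and does not identify an optimal constant. Our upper bound instead rests on a dimension-free estimate for the Jensen–Shannon divergence between two empirical mixtures.

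The converse uses moment matching, as in discrete entropy estimation (Jiao et al., 2015; Wu & Yang, 2016). Lower bounds against adaptive allocation are known for other nested problems (Lee & Valiant, 2021; Wang et al., 2022). Goldfeld et al. (2020) reduce to discrete entropy through a decodable codebook. We need mixtures whose components may overlap heavily, and we handle them by a positivity argument. Our evaluation of $c_\star$ uses a weighted relative of the maximum diversity theorem (Leinster & Meckes, 2016; Leinster & Roff, 2021), which we prove directly.

## 2. Preliminary Definitions

Logarithms are natural unless marked otherwise, and $[m]=\{1,\dots,m\}$. The letter $C$ denotes a positive universal constant that may change from line to line.

**Noisy DNNs:** As in Goldfeld et al. (2019), let $T_0=X\sim P_X$, $S_j=f_j(T_{j-1})$ and $T_j=S_j+Z_j$. The maps $f_j$ are arbitrary measurable functions, and the $Z_j\sim\mathcal N(0,\beta^2\mathrm I)$ are independent. We fix a hidden layer $\ell$ of width $d$ and assume $\|f_\ell\|_\infty\le1$.

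**Minimax Risk:** An $(n,N)$-estimator knows $\beta$, receives $n$ i.i.d. inputs $X_1,\dots,X_n$, and makes at most $N$ forward passes. In each pass it selects an input, the network is run with fresh noise, and all activations up to $S_\ell$ are revealed. Selections may be randomized and may depend on the past. The estimator has no other access to the network. Define

$$
\mathcal R^\star(n,N)\triangleq\inf_{\hat I}\ \sup_{P_X,\,f_1,\dots,f_\ell}\mathbb E\big|\hat I-I(X;T_\ell)\big|,
$$

where $\ell,d,\beta$ are fixed and the earlier widths are unrestricted. This is the class of networks covered by (1).

**Mutual Information:** Let $\mathcal F_d$ be the set of distributions on $[-1,1]^d$. Let $\varphi_\beta$ be the density of $Z_\ell$, and write $W_s(t)=\varphi_\beta(t-s)$. For $P\in\mathcal F_d$ set $J(P)\triangleq h(P*\varphi_\beta)-h(\varphi_\beta)$. If $P_x$ denotes the law of $S_\ell$ given $X=x$, then

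$$
I(X;T_\ell)=J(P_{S_\ell})-\int J(P_x)\,dP_X(x).\tag{2}
$$

For $q=P*\varphi_\beta$, the function $|q\log q|$ is at most a multiple of $(1+\|t\|^2)\sup_sW_s(t)$, uniformly in $P$. By dominated convergence, $J$ is weakly continuous on the compact set $\mathcal F_d$.

**Likelihood Ratios:** For $S\sim P$ and $T=S+Z_\ell$, let $L_P\triangleq W_S(T)/(P*\varphi_\beta)(T)$. Then $\mathbb E\log L_P=J(P)$, $\mathbb EL_P^{-1}=1$, and

$$
\mathbb EL_P\le\int\sup_{s\in[-1,1]^d}W_s(t)\,dt=\Big(1+\frac{\sqrt{2/\pi}}\beta\Big)^d\le A\triangleq\Big(1+\frac1\beta\Big)^d.\tag{3}
$$

Put $\Lambda\triangleq1+\log A=1+d\log(1+1/\beta)$. For $x\ge1$ and $a\in\{\frac12,1\}$, define

$$
\Psi_a(x)\triangleq\sup_{P\in\mathcal F_d}\mathbb E\Big[\min\{1,L_P/x\}^a\Big],\qquad\Gamma_d\triangleq\sup_{P\in\mathcal F_d}\mathbb E\sqrt{L_P}\ \ge1.
$$

The quantity $2\log\mathbb E\sqrt{L_P}$ is the Rényi divergence $D_{3/2}(P_{S,T}\|P_S\otimes P_T)$.

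For every $P$, Jensen's inequality gives

$$
\mathbb E\big[\min\{1,L_P/x\}^a\big]\ge\mathbb E\big[(1+x/L_P)^{-a}\big]\ge(2x)^{-a}.\tag{4}
$$

We also have

$$
\Psi_1(x)\le\frac Ax,\qquad\Psi_1(x)\le\Psi_{1/2}(x)\le\frac{\Gamma_d}{\sqrt x},\qquad\Psi_{1/2}(x)\ge\frac{3\Gamma_d}{4\sqrt x}\ \text{ if }x\ge A^2.\tag{5}
$$

The last inequality follows from (3) and $(\sqrt L-\sqrt x)_+\le L/(4\sqrt x)$.

## 3. Multilevel Mutual Information Estimation

### 3.1. Sampling Scheme and the Estimator

Fix $2\le n\le N$. Each term of (2) receives half of the passes.

**Unconditional Term:** Let $n_\circ$ be the largest power of two not exceeding $\min\{n,N/2\}$, so that $n_\circ\ge n/4$. Run one pass on each of $X_1,\dots,X_{n_\circ}$. Let $\hat P_\circ$ be the empirical distribution of the resulting values of $S_\ell$.

**Conditional Term:** Let $\hat P,\hat P'$ be the empirical distributions of two independent i.i.d. samples of size $m$ from $P$, and set

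$$
\Delta_m(P)\triangleq J\Big(\frac{\hat P+\hat P'}2\Big)-\frac{J(\hat P)+J(\hat P')}2.
$$

This is the Jensen–Shannon divergence between two known Gaussian mixtures. For $k\ge0$, define

$$
k_0=\lceil2\log_2A\rceil,\qquad\omega_k=\frac{2^{-(k-k_0)_+/2}}{k_0+4},\qquad n_k=\min\Big\{n,\Big\lfloor\frac{\omega_kN}{2^{k+2}}\Big\rfloor\Big\}.
$$

For each $k$ and each $i\le n_k$, run $2^{k+1}$ fresh passes on $X_i$. These yield a copy $\Delta_{k,i}$ of $\Delta_{2^k}(P_x)$ at $x=X_i$. Since $\sum_k\omega_k<1$, this takes at most $N/2$ passes.

**The Estimator:** Set

$$
\hat I_{\mathsf{ML}}\triangleq J(\hat P_\circ)-\sum_{k:\,n_k\ge1}\frac1{n_k}\sum_{i=1}^{n_k}\Delta_{k,i}.
$$

As in (1), we treat the entropies of known mixtures as exact. Evaluating them numerically takes no further passes.

### 3.2. Theoretical Guarantees

The first result holds under the same assumption on the network as (1).

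**Theorem 1.** *For all $\ell,d\ge1$, $\beta>0$ and $2\le n\le N$, every $P_X$, and every network with $\|f_\ell\|_\infty\le1$,*

$$
\Big(\mathbb E\big|\hat I_{\mathsf{ML}}-I(X;T_\ell)\big|^2\Big)^{1/2}\le C\Lambda^{3/2}\Big(\frac1{\sqrt n}+\Psi_1(n)+\Psi_{1/2}(N)\Big).
$$

*In particular, with $N=n$ passes the risk is at most $C\Lambda^{3/2}\,\Gamma_d/\sqrt n$.*

Theorem 1 is proven in Appendix A.1. The converse is proven in Appendix A.2. It needs $\ell\ge2$ because the conditional term in (2) vanishes in the first layer.

**Theorem 2.** *Let $\ell\ge2$ and $\beta\le\sqrt d$. For all $1\le n\le N$,*

$$
\mathcal R^\star(n,N)\ge\frac1C\Big(\frac1{\sqrt n}+\frac{\Psi_{1/2}(N)}{\Lambda^{9/2}}\Big).
$$

Combining the two theorems with (4) and (5) gives the minimax risk.

**Corollary 1.** *Let $\ell\ge2$ and $\beta\le\sqrt d$. Each of the ratios*

$$
\frac{\mathcal R^\star(N,N)}{\Psi_{1/2}(N)}\quad(N\ge2),\qquad\qquad\frac{\mathcal R^\star(n,N)}{n^{-1/2}+\Gamma_dN^{-1/2}}\quad(A^2\le n\le N)
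$$

*lies between $C^{-1}\Lambda^{-9/2}$ and $C\Lambda^{3/2}$.*

The first ratio covers every budget, including those too small for accurate estimation. The second shows that, for $n\ge A^2$ and up to polynomial factors, an average of $\Gamma_d^2$ passes per input is necessary and sufficient for risk $1/\sqrt n$.

Retuning the number of repetitions in the SP estimator cannot give the rate $N^{-1/2}$, as the next result shows. It is proven in Appendix A.3.

**Proposition 1.** *Fix $\ell\ge2$, $d$ and $\beta\le\sqrt d$. Let $\mathcal R_{\mathsf{eq}}(N)$ be the minimax risk over estimators that use $n$ inputs with $m$ passes each, minimized over $nm\le N$. Then $\sqrt N\,\mathcal R_{\mathsf{eq}}(N)\to\infty$.*

### 3.3. The Optimal Exponential Base

It remains to evaluate $\Gamma_d$. The following theorem is proven in Appendix A.4.

**Theorem 3.** *The limit $c_\star(\beta)\triangleq\lim_d\Gamma_d^{1/d}$ exists, equals $\sup_d\Gamma_d^{1/d}$, and exceeds $1$. For all $d$ and $\beta$,*

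$$
\frac4{3\sqrt{2\pi}\,\beta}\le\Gamma_d^{2/d}\le\frac4{3\sqrt{2\pi}\,\beta}+\frac43,\tag{6}
$$

$$
\frac3{8\beta^2}-\frac9{16\beta^4}\le\frac1d\log\Gamma_d\le\frac3{8\beta^2}.\tag{7}
$$

By Corollary 1, for fixed $\beta$ and $\ell\ge2$, the number $c_\star$ is exactly the infimum of all $c$ such that $\mathcal R^\star(N,N)=O(c^d/\sqrt N)$ uniformly in $d$ and $N$. By (6), $c_\star^2<2\max\{1,1/\beta\}$.

For example, take the noise level $\beta=0.005$ from the experiments of Goldfeld et al. (2019). Then $10.31\le c_\star\le10.38$, while their bounded-support base is $400$. Their subgaussian bound has base about $17.1$ if the subgaussian constant is $1$, although on $\mathcal F_d$ that constant can be as large as $\sqrt d$. Both of their bounds use about $n^2$ passes.

## 4. Conclusions and Future Work

With $N$ forward passes and $N$ large, the minimax risk of estimating $I(X;T_\ell)$ is $\Gamma_d/\sqrt N$ up to a polynomial factor in the width. A nonadaptive multilevel estimator attains it.

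Three questions remain. We have not optimized the powers of $\Lambda$. We have no single-letter formula for $c_\star$ at intermediate noise levels. Finally, the converse concerns black-box access to networks with general layer maps, so an estimator that reads the weights or exploits a particular architecture may do better.

## Appendix A. Proofs

We use the Efron–Stein inequality in the following form (Boucheron et al., 2013, Theorem 3.1). If $F$ is a square-integrable function of independent variables and $F_j$ does not depend on the $j$th of them, then $\mathsf{var}F\le\sum_j\mathbb E(F-F_j)^2$.

### A.1. Proof of Theorem 1

The main step controls a single level with a universal constant.

**Lemma 1.** *For $P\in\mathcal F_d$ and $m\ge1$, let $\psi=\mathbb E\min\{1,L_P/m\}$. Then $\big(\mathbb E\Delta_m(P)^2\big)^{1/2}\le34\,\psi$.*

*Proof.* Let $s_1,\dots,s_m$ be the first sample. Write $q=P*\varphi_\beta$, $\hat q=\frac1m\sum_jW_{s_j}$ and $\hat q'=\hat P'*\varphi_\beta$. Norms and inner products are those of $L^2(\mathbb R^d)$. Put $v=\sqrt{\hat q}-\sqrt{\hat q'}$ and $G=\|v\|^2$. Bounding Kullback–Leibler (KL) divergence by $\chi^2$-divergence gives

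$$
0\le\Delta_m(P)\le\int\frac{(\hat q-\hat q')^2}{2(\hat q+\hat q')}\le G.
$$

Let $u_j=\sqrt{\hat q}-\sqrt{\hat q-W_{s_j}/m}$. Then

$$
0\le u_j\le\frac{W_{s_j}}{m\sqrt{\hat q}},\qquad\|u_j\|^2\le\frac1m\int\frac{W_{s_j}^2}{\sum_iW_{s_i}}\le\frac1m.\tag{8}
$$

We first show that $\eta\triangleq\sum_j\mathbb E\|u_j\|^2\le10\psi$. Fix $t$. The variables $w_j=W_{s_j}(t)/q(t)$ are i.i.d. with mean one. Set $\Sigma=\sum_jw_j$ and $a=a(t)=\mathbb E[w_1\min\{1,w_1/m\}]$, so that $\int qa=\psi$.

The variable $\min\{w_1,m\}$ has mean at least $1-a$ and second moment at most $ma$. If $a\le1/4$, Chebyshev's inequality therefore gives $\mathbb P(\Sigma<m/2)\le16a$. For $a>1/4$ this bound is trivial.

On $\{\Sigma<m/2\}$ we have $\sum_jw_j^2/(m\Sigma)\le1/2$. On the complement we have $w_j^2/\Sigma\le2w_j\min\{1,w_j/m\}$. Hence

$$
\mathbb E\,\frac{\sum_jw_j^2}{m\Sigma}\le8a+2a.
$$

Multiplying by $q(t)$, integrating and using (8) gives $\eta\le10\psi$.

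Efron–Stein, applied at each $t$, now yields

$$
\mathbb EG=2\int\mathsf{var}\sqrt{\hat q(t)}\,dt\le2\eta.
$$

To bound the variance of $G$, note that $G_j=\|v-u_j\|^2$ does not depend on $s_j$, and that $G-G_j=2\langle v,u_j\rangle-\|u_j\|^2$. By (8) and Jensen's inequality for the density $W_{s_j}$,

$$
\sum_j\langle v,u_j\rangle^2\le\frac1{m^2}\sum_j\int\frac{v^2W_{s_j}}{\hat q}=\frac Gm.
$$

It follows that $\sum_j\mathbb E(G-G_j)^2\le(8\,\mathbb EG+2\eta)/m\le18\eta/m$. The second sample contributes the same amount, so $\mathsf{var}G\le36\eta/m$. By (4), $1/m\le2\psi$. Thus $\mathbb EG^2\le400\psi^2+720\psi^2\le(34\psi)^2$. ∎

Let $\hat P_m$ be the empirical distribution of $m$ i.i.d. samples from $P$. We have $J(\hat P_1)=0$ and $\mathbb E\Delta_m(P)=\mathbb EJ(\hat P_{2m})-\mathbb EJ(\hat P_m)$. Continuity of $J$ gives $\mathbb EJ(\hat P_m)\to J(P)$. Therefore, for every $j\ge0$,

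$$
J(P)-\mathbb EJ(\hat P_{2^j})=\sum_{k\ge j}\mathbb E\Delta_{2^k}(P).\tag{9}
$$

Below we use $A\le2^{k_0/2}$ and $k_0\le3\Lambda$. Errors are combined by Minkowski's inequality, so sharing inputs between levels causes no difficulty.

**Conditional Term:** Let $\theta_k=\int\mathbb E\Delta_{2^k}(P_x)\,dP_X(x)$. By (9), the target is $\sum_{k\ge0}\theta_k$. If $n_k\ge1$, level $k$ averages $n_k$ i.i.d. variables with mean $\theta_k$. If $n_k=0$, its error is $\theta_k$.

Since $\max\{1,\lfloor y\rfloor\}\ge y/2$, Lemma 1 bounds the root mean square error of level $k$ in both cases by

$$
\frac{34\,\Psi_1(2^k)}{\sqrt{\max\{1,n_k\}}}\le34\,\Psi_1(2^k)\bigg(\frac1{\sqrt n}+\sqrt{\frac8{\omega_k}}\,\min\Big\{1,\sqrt{2^k/N}\Big\}\bigg).\tag{10}
$$

We have $\sum_k\Psi_1(2^k)\le\sum_k\min\{1,A2^{-k}\}\le C\Lambda$. So the first terms in (10) sum to at most $C\Lambda/\sqrt n$.

For the second terms with $k\le k_0$, use the pointwise inequality

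$$
\min\{1,L/m\}\,\min\{1,\sqrt{m/N}\}\le\min\{1,\sqrt{L/N}\}.
$$

Each of these $k_0+1$ terms is then at most $C\sqrt\Lambda\,\Psi_{1/2}(N)$. For $k>k_0$, the bound $\Psi_1(2^k)\le A2^{-k}$ shows that the second term is at most $C\sqrt{\Lambda/N}\,2^{-(k-k_0)/4}$. Since $N\ge n$, the total error is at most $C\Lambda^{3/2}\big(n^{-1/2}+\Psi_{1/2}(N)\big)$.

**Unconditional Term:** By (9) and Lemma 1, the bias of $J(\hat P_\circ)$ is at most $34\sum_{2^k\ge n_\circ}\Psi_1(2^k)$. Each summand is at most $4\Psi_1(n)$, and those with $k>k_0$ are also at most $2^{-k/2}$. The bias is therefore at most $C\big(\Lambda\Psi_1(n)+n^{-1/2}\big)$.

For the variance, recall that the entropy of a mixture exceeds the weighted average of its components' entropies by an amount between $0$ and the entropy of the weights. For $m\ge2$, let $\hat P^{(-j)}$ be the empirical distribution without the $j$th sample. With $H_b$ the binary entropy,

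$$
0\le J(\hat P_m)-\tfrac{m-1}mJ(\hat P^{(-j)})\le H_b(1/m)\le\frac{1+\log m}m.
$$

Efron–Stein gives $\mathsf{var}J(\hat P_m)\le(1+\log m)^2/m$, which also holds for $m=1$.

Let $m_0=\min\{n_\circ,2^{k_0}\}$ and halve the sample repeatedly. This writes $J(\hat P_\circ)$ as an average of $n_\circ/m_0$ independent copies of $J(\hat P_{m_0})$, plus one term for each $k$ with $m_0\le2^k<n_\circ$. That term is an average of $n_\circ/2^{k+1}$ independent copies of $\Delta_{2^k}(P_{S_\ell})$. The standard deviation is thus at most

$$
\frac{1+\log m_0}{\sqrt{n_\circ}}+34\sum_{k\ge k_0}\frac A{2^k}\sqrt{\frac{2^{k+1}}{n_\circ}}\le\frac{C\Lambda}{\sqrt n}.
$$

Adding the errors proves the first claim of the theorem. The claim for $N=n$ follows from (4) and (5). ∎

### A.2. Proof of Theorem 2

#### A.2.1. Reduction to a Testing Problem

Let $\Pi_+$ and $\Pi_-$ be probability measures on $\mathcal F_d$. In the *array experiment*, $n$ distributions are drawn i.i.d. from one of these two priors. Row $i$ of an infinite array consists of i.i.d. samples from the $i$th distribution. A randomized adaptive strategy reads at most $N$ entries, each time taking the next unread entry of a row of its choice.

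**Lemma 2.** *Let $\ell\ge2$. Suppose that $\Pi_+$ and $\Pi_-$ have the same mean measure $\bar P$. Suppose also that, for every strategy, the KL divergence between the two laws of its transcript is at most $1/2$. Then*

$$
\mathcal R^\star(n,N)\ge\frac14\Big|\int J\,d\Pi_+-\int J\,d\Pi_-\Big|.
$$

*The same holds if both the passes per input and the entries read per row are capped at $m$.*

*Proof.* Let $X$ be uniform on $[Q]$, for a large integer $Q$. Choose codewords $c_1,\dots,c_Q\in\{\pm1\}^D$ for which nearest-codeword decoding in noise of level $\beta$ errs with probability at most $1/(\ell Q)$. A long repetition code suffices.

Give layers $1,\dots,\ell-1$ width $D+1$. For $t\in\mathbb R^{D+1}$, let $\hat x(t)$ be the index decoded from the first $D$ coordinates. Split $\mathbb R$ into $Q$ intervals of equal $\mathcal N(0,\beta^2)$ measure, and let $\hat k(t)$ index the interval containing the last coordinate. Define

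$$
f_1(x)=(c_x,0),\qquad f_j(t)=(c_{\hat x(t)},0)\ \ (1<j<\ell),\qquad f_\ell(t)=\sigma\big(\hat x(t),\hat k(t)\big).
$$

The table $\sigma$ is random. Draw $P^{(1)},\dots,P^{(Q)}$ i.i.d. from $\Pi_\pm$, and then draw $\sigma(x,1),\dots,\sigma(x,Q)$ i.i.d. from $P^{(x)}$. Every realization is an admissible network.

The conditional law $P_x$ is within total variation $1/Q$ of the empirical distribution of $\sigma(x,\cdot)$. So its expected Wasserstein distance from $P^{(x)}$ tends to zero as $Q\to\infty$, uniformly in $x$. By the law of large numbers, $P_{S_\ell}\to\bar P$ weakly in probability. Since $J$ is bounded and uniformly continuous, (2) gives

$$
\mathbb E_\pm\big|I(X;T_\ell)-\theta_\pm\big|\to0,\qquad\theta_\pm\triangleq J(\bar P)-\int J\,d\Pi_\pm.\tag{11}
$$

Outside an event of probability at most $(n^2+N+N^2)/Q$, the inputs are distinct, no decoding error occurs, and no value of $\hat k$ repeats. Until one of these conditions fails, each pass on $X_i$ returns an unseen entry of $\sigma(X_i,\cdot)$.

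An array strategy can therefore simulate any estimator, with total variation error $o(1)$. It generates the inputs and the earlier layers itself, and answers each pass on $X_i$ with the next entry of row $i$. The simulation respects any cap.

By Pinsker's inequality, the two laws of $\hat I$ are within total variation $1/2+o(1)$. Hence

$$
\mathbb E_+|\hat I-\theta_+|+\mathbb E_-|\hat I-\theta_-|\ge\big(\tfrac12-o(1)\big)|\theta_+-\theta_-|.
$$

Combine this with (11) and let $Q\to\infty$. ∎

#### A.2.2. Two Priors with an Entropy Gap

Let $r\ge2$ be even, and let $V+r\sim\mathsf{Bin}(2r,\frac12)$. Let $\mu_0$ and $\mu_1$ be the laws of $V^2/r^2\in[0,1]$ given that $V$ is even and odd, respectively. For $\nu=\mu_0-\mu_1$,

$$
\int g\,d\nu=2\,\mathbb E\big[(-1)^Vg(V^2/r^2)\big].
$$

This is a finite difference of order $2r$ in $V$. So $\nu$ annihilates all polynomials $g$ of degree less than $r$.

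The measure $\nu$ has $r+1$ atoms, and its mass at the largest one is positive. It is therefore a positive multiple of the $r$th divided difference at these points. In particular,

$$
g^{(r)}\ge0\text{ on }[0,1]\quad\Longrightarrow\quad\int g\,d\nu\ge0.\tag{12}
$$

Given $P\in\mathcal F_d$, an integer $M\ge1$ and $\tau\in\{0,1\}$, let $\Pi_\tau$ be the law of

$$
\frac1M\sum_{j=1}^M\big(U_j\delta_{s_j}+(1-U_j)P\big),\qquad s_j\sim P,\quad U_j\sim\mu_\tau,\tag{13}
$$

where all variables are independent. Both priors have mean measure $P$.

**Lemma 3.** $\displaystyle\int J\,d\Pi_1-\int J\,d\Pi_0\ge\frac{\mathbb P(L_P\ge2Mr^2)}{500\,r^{5/2}}$.

*Proof.* Let $\phi(x)=x\log x$ and $q=P*\varphi_\beta$. Change the laws of $U_1,\dots,U_M$ from $\mu_0$ to $\mu_1$ one at a time. At step $j$, the smoothed density of (13) at $t$ is $a+U_jb$, where

$$
a=\frac{q(t)}M+\frac1M\sum_{i\ne j}\big(U_iW_{s_i}(t)+(1-U_i)q(t)\big),\qquad b=\frac{W_{s_j}(t)-q(t)}M.
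$$

The variables $a,b,U_j$ are independent, $\mathbb Ea=q(t)$, and $a+ub>0$ for $u\in[0,1]$. The step increases the expected entropy by $\int\mathbb E\,F(a,b)\,dt$, where

$$
F(a,b)\triangleq\int\phi(a+ub)\,d\nu(u).
$$

Because $r$ is even, $\partial_u^r\phi(a+ub)=(r-2)!\,b^r(a+ub)^{1-r}\ge0$ for either sign of $b$. Thus $F\ge0$ by (12), and we may discard any part of the integral.

Let $\Theta(y)=\int e^{-yu}d\nu(u)$, which is nonnegative by (12). The function $\phi$ differs from $\int_0^\infty z^{-2}(e^{-zx}-1+zx\mathbf 1_{z\le1})\,dz$ by an affine function, since both have second derivative $1/x$. As $\nu$ annihilates affine functions, for $b>0$ we get

$$
F(a,b)=b\int_0^\infty y^{-2}e^{-ya/b}\,\Theta(y)\,dy.
$$

Jensen's inequality then gives $\mathbb E[F(a,b)\mid b]\ge F(q(t),b)$.

Let $p_i=\mathbb P(V=i)$. This sequence decreases for $i\ge0$, and $p_0\ge1/(2\sqrt r)$. For $y\ge2r^2$, the alternating series bound gives

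$$
\Theta(y)=2p_0+4\sum_{i=1}^r(-1)^ip_ie^{-yi^2/r^2}\ge2p_0(1-2e^{-2})\ge\frac1{2\sqrt r}.
$$

Suppose that $W_{s_j}(t)\ge2Mr^2q(t)$. Then $b\ge W_{s_j}(t)/(2M)\ge r^2q(t)$. Restricting the integral to $y\in[2r^2,3r^2]$ yields

$$
F(q(t),b)\ge\frac{W_{s_j}(t)}{2M}\cdot\frac1{6r^2}\cdot e^{-3}\cdot\frac1{2\sqrt r}\ge\frac{W_{s_j}(t)}{500\,Mr^{5/2}}.
$$

Integrate over these $t$, average over $s_j$, and sum over the $M$ steps. ∎

#### A.2.3. Adaptive Strategies

Given two priors $\Pi_0,\Pi_1$ with the same mean measure and $0<\delta\le1/4$, let

$$
\Pi_\pm=(\tfrac12\mp\delta)\Pi_0+(\tfrac12\pm\delta)\Pi_1.
$$

Each row now has a hidden Bernoulli type, and $\int J\,d(\Pi_+-\Pi_-)=2\delta\int J\,d(\Pi_1-\Pi_0)$. The KL divergence between the two laws of one type is $2\delta\log\frac{1+2\delta}{1-2\delta}\le16\delta^2$.

**The Cost of Few Inputs:** Write $\mathbf 1=(1,\dots,1)$. Let $\Pi_0$ choose $\delta_{\mathbf1}$ or $\delta_{-\mathbf1}$ with equal probability. Let $\Pi_1$ always choose $\frac12(\delta_{\mathbf1}+\delta_{-\mathbf1})$.

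Since $\beta\le\sqrt d$, the sign can be decoded with error probability below $0.16$. Fano's inequality shows that the gap in $J$ is at least $\log2-H_b(0.16)>1/4$. Take $\delta=1/(8\sqrt n)$. Even revealing all $n$ types gives divergence at most $1/4$, so Lemma 2 yields

$$
\mathcal R^\star(n,N)\ge\frac1{64\sqrt n}\ge\frac1{64\sqrt N}.\tag{14}
$$

**The Cost of Few Passes:** Let $r\ge2$ be the least even integer with $r!\ge A^4$. Then $r\le6\Lambda$. Fix $P$ and an integer $1\le M\le A^2$, and use the priors (13).

Generate each array entry by drawing a uniform label $j\in[M]$ and then sampling from that row's $U_j\delta_{s_j}+(1-U_j)P$. Call a row *crowded* if some label occurs at least $r$ times among its first $M$ entries. This event is independent of the type, and its probability is at most

$$
M\binom MrM^{-r}\le\frac M{r!}\le\frac1M.
$$

Condition on the labels and the atoms $s_j$ of an uncrowded row. The law of its first $M$ entries, given the $U_j$, is a polynomial of degree less than $r$ in each $U_j$. After averaging over the $U_j$, this law is the same for both types.

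We enlarge the transcript as follows.

1. At the start, reveal which rows are crowded, the types of those rows, and the first $M$ entries of every row.
2. Just before the strategy reads entry $M+1$ of an uncrowded row, reveal the type of that row.

Step 1 reveals at most $n/M$ types in expectation, and step 2 reveals at most $N/M$. When a type is revealed, its conditional law given the past is still its prior law. This holds because rows are independent and nothing seen from that row carries information about its type.

Every other observation has the same conditional law under $\Pi_+$ and $\Pi_-$. By the chain rule and data processing, the divergence between the transcripts is at most

$$
16\delta^2\,\frac{n+N}M\le\frac{32\,\delta^2N}M.
$$

Let $g(x)=\min\{1,\sqrt{x/N}\}$ and take $\delta=g(M)/8$. The divergence is then at most $1/2$. Lemmas 2 and 3 give

$$
g(M)\,\mathbb P(L_P\ge2Mr^2)\le Cr^{5/2}\,\mathcal R^\star(n,N).\tag{15}
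$$

Finally, split the range of $L_P$ dyadically:

$$
\mathbb Eg(L_P)\le g(2r^2)+\sum_{k\ge0:\,2^k\le A^2}g(2^{k+2}r^2)\,\mathbb P(L_P\ge2^{k+1}r^2)+\mathbb E\big[g(L_P)\mathbf 1_{L_P\ge A^2}\big].
$$

The first term is at most $\sqrt2\,r/\sqrt N$. The last is at most $\mathbb EL_P/(A\sqrt N)\le1/\sqrt N$. The sum has at most $3\Lambda$ terms, and $g(2^{k+2}r^2)\le2r\,g(2^k)$. By (14) and (15),

$$
\mathbb Eg(L_P)\le C\Lambda r^{7/2}\,\mathcal R^\star(n,N)\le C\Lambda^{9/2}\,\mathcal R^\star(n,N).
$$

Taking the supremum over $P$ and combining with (14) proves the theorem. ∎

### A.3. Proof of Proposition 1

Fix $m$. In (13), take $M=1$, an even $r>m$, and $P=p\,\delta_{\mathbf1}+(1-p)\delta_{-\mathbf1}$ with $p=1/(4r^2)$. The essential supremum of $L_P$ is $1/p$, so the gap in Lemma 3 is positive.

The first $m$ entries of a row have the same law under $\Pi_0$ and $\Pi_1$. By the capped form of Lemma 2, every estimator with $m$ passes per input has risk at least some $\epsilon_m>0$, whatever $n$ is. By (14), its risk is also at least $\sqrt{m/N}/64$. Hence

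$$
\sqrt N\,\mathcal R_{\mathsf{eq}}(N)\ge\inf_m\max\big\{\epsilon_m\sqrt N,\ \sqrt m/64\big\}\to\infty.\qquad∎
$$

### A.4. Proof of Theorem 3

Product inputs give $\Gamma_{d+d'}\ge\Gamma_d\Gamma_{d'}$, and (3) gives $\Gamma_d\le\sqrt A$. By Fekete's lemma, the limit exists and equals the supremum. For a nondegenerate $P\in\mathcal F_1$, Jensen's inequality gives $\Gamma_1\ge e^{J(P)/2}>1$.

Both upper bounds come from the following inequality.

**Lemma 4.** *Let $\lambda$ be a $\sigma$-finite measure. Let $\mathsf K$ be an integral operator on $L^2(\lambda)$ with a symmetric positive kernel $k$, such that $\mathsf K1=1$ and $0\preceq\mathsf K\preceq\mathrm{Id}$. For every positive probability density $f$ and every positive integrable $\rho$,*

$$
\Big(\int\frac f{\sqrt{\mathsf Kf}}\,d\lambda\Big)^2\le\int\rho\,d\lambda\,\int\frac{\mathsf Kf}\rho\,d\lambda.
$$

*Proof.* Let $g=\mathsf K\sqrt\rho$. Let $E$ be a set of finite measure on which $g$ and $f/\mathsf Kf$ are bounded. Put $\zeta=\mathbf 1_E\,g/\mathsf Kf$ and $H=\int_Efg^2/\mathsf Kf$. Symmetry of $k$ and the inequality $2\zeta(t)\zeta(t')\le\zeta(t)^2+\zeta(t')^2$ give

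$$
\|\mathsf K(f\zeta)\|^2\le\langle f\zeta,\mathsf K(f\zeta)\rangle\le\iint k(t,t')f(t)f(t')\zeta(t)^2=H.
$$

On the other hand, $H=\langle\sqrt\rho,\mathsf K(f\zeta)\rangle$. By Cauchy–Schwarz, $H\le\int\rho$. Letting $E$ exhaust the space shows that $\int fg^2/\mathsf Kf\le\int\rho$.

Jensen's inequality gives $g^{-2}\le\mathsf K(1/\rho)$, and hence $\int f/g^2\le\int\mathsf Kf/\rho$. One more application of Cauchy–Schwarz completes the proof. ∎

#### A.4.1. Proof of (6)

Let $\beta'=\sqrt{2/3}\,\beta$. Then $\varphi_\beta^{3/2}=\kappa^d\varphi_{\beta'}$, where $\kappa^2=2/(3\sqrt{2\pi}\,\beta)$. With $f=P*\varphi_{\beta'}$ and $q=P*\varphi_\beta$,

$$
\mathbb E\sqrt{L_P}=\kappa^d\int\frac f{\sqrt q}.
$$

For $P$ uniform on the cube, $q\le2^{-d}$. This gives $\Gamma_d^{2/d}\ge2\kappa^2$, which is the lower bound.

For the upper bound, let $\lambda$ be Lebesgue measure and let $\mathsf K$ be convolution with $\varphi_{\beta/\sqrt3}$. Its Fourier multiplier lies in $[0,1]$, and $\mathsf Kf=q$. Take $\rho(t)=\prod_i\rho_1(t_i)$, where

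$$
\rho_1(t)=\begin{cases}1,&|t|\le1,\\ \sqrt2\,e^{-(|t|-1)^2/(4\beta^2)},&|t|>1,\end{cases}\qquad\int\rho_1=2+2\sqrt{2\pi}\,\beta.
$$

Let $\chi(x)=e^{x^2/4}/\sqrt2-1$. In one dimension, for $|s|\le1$ and $a_\pm=(1\pm s)/\beta\ge0$,

$$
\int\frac{W_s}{\rho_1}-1=\sum_\pm\int_0^\infty\chi(x)\,\varphi_1(x+a_\pm)\,dx.
$$

The function $\chi$ is increasing and $\int_0^\infty\chi\varphi_1=0$. The ratio $\varphi_1(x+a_\pm)/\varphi_1(x)$ is nonincreasing. So both integrals on the right are nonpositive.

Multiplying over coordinates and averaging over $P$ gives $\int q/\rho\le1$. Lemma 4 now yields $\Gamma_d^{2/d}\le\kappa^2(2+2\sqrt{2\pi}\,\beta)$, which is the upper bound.

#### A.4.2. Proof of (7)

Let $\lambda=\mathcal N(0,\mathrm I_d)$, $e_y(t)=e^{y\cdot t-\|y\|^2/2}$, and $Y=S/\beta$ with $S\sim P$. We have $e_y^{3/2}=e^{3\|y\|^2/8}e_{3y/2}$ and $\|Y\|^2\le d/\beta^2$.

Let $\mathsf K$ be the Ornstein–Uhlenbeck operator with correlation $2/3$. It satisfies the hypotheses of Lemma 4 and maps $e_{3y/2}$ to $e_y$. With $f=\mathbb Ee_{3Y/2}$ and $\rho=1$,

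$$
\mathbb E\sqrt{L_P}=\int\frac{\mathbb E\,e_Y^{3/2}}{\sqrt{\mathbb E\,e_Y}}\,d\lambda\le e^{3d/(8\beta^2)}\int\frac f{\sqrt{\mathsf Kf}}\,d\lambda\le e^{3d/(8\beta^2)}.
$$

For the lower bound, take $d=1$, $P$ uniform on $\{\pm1\}$, and $y=1/\beta$. Using $\cosh x\le e^{x^2/2}$,

$$
\Gamma_1\ge e^{-y^2/2}\int\frac{\cosh(3yt/2)}{\sqrt{\cosh(yt)}}\,d\lambda(t)\ge\frac{e^{-y^2/2}}{\sqrt{1+y^2/2}}\exp\Big(\frac{9y^2}{8(1+y^2/2)}\Big)\ge\exp\Big(\frac{3y^2}8-\frac{9y^4}{16}\Big).
$$

Since $\Gamma_d\ge\Gamma_1^d$, this proves (7). ∎
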